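# The Exact Paired Sample Complexity of Semi-Supervised Generative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many paired observations are needed to learn a conditional generator when unpaired data are abundant. The response is an unknown 1-Lipschitz image of an $m$-dimensional Gaussian vector, and nothing is assumed about its dependence on a label with $K$ values. With $n$ pairs and $m^{k-1}\ll n\ll m^k$, the minimax 1-Wasserstein risk converges to $\omega_K/\sqrt k$. Here $\omega_K$ is a Gaussian extremal constant, and $\omega_2=\sqrt{2/\pi}$. Apart from threshold values of $\varepsilon$, accuracy $\varepsilon$ therefore requires exactly order $m^{\lfloor\omega_K^2/\varepsilon^2\rfloor}$ pairs. Without unpaired data it requires exponentially many. For high-dimensional predictors with mutual information at most $\kappa$ and unpaired samples of both variables, the same law holds for $k\ge2$ with constant $\sqrt{2\kappa}$. The proofs rest on a refinement of Talagrand's transportation inequality: matching polynomial threshold critics of degree below $k$ divides its constant by $\sqrt k$.

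## 1 Introduction

Conditional generative models are trained on pairs $(X,Y)$, such as a label and an image. Pairs are often costly, while responses $Y$ alone are plentiful. The usual remedy is to learn a latent representation from the responses and to spend the pairs only on the dependence. The basic statistical question is how many pairs are still needed.

Chong and Feng (2026) formalize this strategy as Latent Space Distribution Matching (LSDM) and bound its 1-Wasserstein error under smoothness assumptions. With $p$-dimensional predictors and $m$ latent coordinates, their bound decays no faster than $n^{-1/(p+m)}$, however many unpaired responses are available. It thus asks for exponentially many pairs in $m$. They also leave open how to use unpaired predictors.

This paper answers both questions for data produced by a Lipschitz decoder from a Gaussian latent vector. The unpaired data can absorb the whole curse of dimensionality, with no smoothness assumption on the conditional law. The remaining risk is asymptotically a step function of $\log n/\log m$, and we find the position and height of every step.

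### 1.1 Related Work

Liu et al. (2026) and Su et al. (2026) prove benefits of unlabeled responses for interpolation and diffusion models. Kim et al. (2026) estimate a coupling from a small paired sample and large marginal samples. These works give nonparametric rates in fixed dimension.

Two results are closer to ours. Hu et al. (2022) characterize the number of binary labels needed to match a class of critics under a known marginal. Their bound is in terms of metric entropy, up to constant factors in the accuracy and polynomial factors in its inverse. Bizeul and Klartag (2025) show that Lipschitz functions have entropy $m^{\Theta(1/\varepsilon^2)}$ in Gaussian $L^2$, for fixed $\varepsilon$ and large $m$. The bare fact that polynomially many pairs suffice for two classes and a known Gaussian marginal should be credited to these works. They do not determine the polynomial, because a constant factor in the accuracy changes its degree. Steps at $n=m^k$ also occur in kernel regression (Ghorbani et al., 2021), where the squared loss splits orthogonally by degree. The Wasserstein loss has no such splitting.

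Our upper bound uses the decomposition of Gaussian polynomials into nearly independent, nearly Gaussian ones. That idea is due to De and Servedio (2014); see also Kane (2017) and Herry et al. (2024). It builds on the central limit theorems of Nualart and Peccati (2005) and Nualart and Ortiz-Latorre (2008). We prove the version we need, and show that Lipschitz constraints pass through it with a weight for each degree.

### 1.2 Contributions

This paper makes three contributions. (1) We find the limiting minimax risk of class-conditional generation, with its sharp constant, and hence the exact order of the paired sample complexity. (2) We do the same for high-dimensional predictors of bounded mutual information, and show that both kinds of unpaired data are then necessary. (3) We prove the dimension-free transportation inequality behind both results.

Section 2 states the main theorems and the estimator. Section 3 presents the analysis, and Section 4 discusses limitations. All proofs are in the supplementary material.

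### 1.3 Notations

We write $\gamma_m$, or $\gamma$, for the standard Gaussian measure, and $V$ for a standard Gaussian vector. A function is *centered* if its $\gamma$-mean is zero. The image of $\mu$ under $D$ is $D_\#\mu$, and $\mathcal I$ denotes mutual information in nats. Euclidean and Frobenius norms are written $|\cdot|$. For measures of equal mass,
$$W_1(\mu,\nu)=\sup_{\operatorname{Lip}(f)\le1}\int f\,d(\mu-\nu).$$
Estimators may be randomized, and they output laws with finite first moment.

## 2 Semi-supervised Generative Learning

We observe $n$ i.i.d. pairs from $\mathbb P_{X,Y}$ and, independently, $N$ i.i.d. responses from $\mathbb P_Y$. The value $N=\infty$ means that the marginal is known.

**Assumption 2.1 (Latent Model).** $\mathbb P_Y=D_\#\gamma_m$ for an unknown 1-Lipschitz decoder $D:\mathbb R^m\to\mathbb R^q$.

The decoder need not be injective, and $q$ is arbitrary. Allowing Lipschitz constant $L$ multiplies all risks by $L$.

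### 2.1 Class-conditional generation

Let $X\in\{1,\dots,K\}$. The minimax risk over generators $\widehat G(x,\eta)$, with $\eta$ an independent noise, is
$$\mathcal R_K(m,n,N)=\sup_q\inf_{\widehat G}\sup_{\mathbb P_{X,Y}}\mathbb E\sum_{x=1}^K\mathbb P(X=x)\,W_1\big(\mathbb P_{\widehat G(x,\eta)},\mathbb P_{Y|X=x}\big).$$
The inner supremum is over all joint laws satisfying Assumption 2.1. This loss dominates the joint Wasserstein loss of LSDM. Define
$$\omega_K=\sup\Big\{\mathbb E\max_{x\le K}F_x(V):\ s\ge1,\ F_1,\dots,F_K\text{ centered and 1-Lipschitz on }\mathbb R^s\Big\}.$$
Section B.1 shows that $\omega_2=\sqrt{2/\pi}$ and that $\omega_K\sim\sqrt{2\log K}$ as $K\to\infty$.

**Theorem 2.1 (Exact Risk for Class Labels).** Fix $K\ge2$, $k\ge1$ and $\delta>0$. There are $c,C,m_0>0$, depending only on $(K,k,\delta)$, such that:

(i) $\mathcal R_K(m,n,N)\le\omega_K/\sqrt k+\delta$ whenever $n\ge Cm^{k-1}$ and $N\ge(Cm)^{m/2}$;

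(ii) $\mathcal R_K(m,n,N)\ge\omega_K/\sqrt k-\delta$ whenever $m\ge m_0$ and $n\le cm^k$, for every $N\le\infty$.

### 2.2 High-dimensional predictors

Now let both marginals satisfy Assumption 2.1, with separate decoders into $\mathbb R^p$ and $\mathbb R^q$. Suppose that $N$ unpaired samples of each variable are available. For $\kappa>0$, define
$$\mathcal R^\kappa(m,n,N)=\sup_{p,q}\inf_{\widehat{\mathbb P}}\sup_{\mathcal I(X;Y)\le\kappa}\mathbb E\,W_1(\widehat{\mathbb P},\mathbb P_{X,Y}).$$

**Theorem 2.2 (Exact Risk under Bounded Information).** For $k\ge2$, both parts of Theorem 2.1 hold for $\mathcal R^\kappa$, with $\sqrt{2\kappa}$ in place of $\omega_K$ and constants depending only on $(\kappa,k,\delta)$.

### 2.3 The two-step estimator

Both problems reduce to one in latent space. A *latent law* is a tuple $h=(h_x)$ of nonnegative functions, where $h_x$ is the $\gamma$-density of $\mathbb P(X=x,Z\in\cdot)$. We use two classes $\mathcal H$:

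- For Theorem 2.1, $\mathcal H$ contains all $K$-tuples with $\sum_xh_x=1$, and $\omega=\omega_K$.
- For Theorem 2.2, there is a single index $x$, $\mathcal H$ contains all probability densities with $\int h\log h\,d\gamma\le\kappa$, and $\omega=\sqrt{2\kappa}$. In the proofs we then put $K=1$.

For a tuple $\rho=(\rho_x)$ of probability measures and $w_x=\int h_x\,d\gamma$, set
$$\ell(\rho,h)=\sum_xW_1(h_x\gamma,w_x\rho_x),\qquad d_k(h,h')=\max_x\sup_{\deg U<k}\Big|\int_{\{U>0\}}(h_x-h'_x)\,d\gamma\Big|.$$
Here $U$ ranges over polynomials. The distance $d_k$ extends in the obvious way to empirical laws.

**Framework 1.**

1. *Representation learning.* From $M$ unpaired responses, fit a 1-Lipschitz $\widehat D$ by minimizing the $W_1$ distance between $\widehat D_\#\gamma$ and their empirical law. To encode a paired response $Y_i$, insert it at a uniformly random position among $M-1$ fresh unpaired responses, giving a list $\widetilde Y_1,\dots,\widetilde Y_M$. Using only this list and $\widehat D$, couple a uniform index $J$ with $Z\sim\gamma$ to minimize $\mathbb E|\widetilde Y_J-\widehat D(Z)|$. Draw $Z_i$ from the law of $Z$ given that $J$ is the position of $Y_i$.
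2. *Distribution matching.* Choose $\widetilde h\in\mathcal H$ closest in $d_k$ to the empirical law of the $(X_i,Z_i)$. Let $\widehat\rho$ be its center, as defined in Theorem 3.2. Generate from $\widehat D_\#\widehat\rho_x$.

Step 1 is a Wasserstein autoencoder (Tolstikhin et al., 2018) whose codes follow the prior exactly. For Theorem 2.2 it is applied to each variable, and the two codes are concatenated in $\mathbb R^{2m}$. To ensure measurability, $\widehat D$ and $\widetilde h$ are approximate minimizers over countable dense sets.

## 3 Theoretical Analysis

### 3.1 Reconstruction error analysis

**Proposition 3.1 (Exactly Gaussian Codes).** Conditionally on $\widehat D$, the triples $(X_i,Y_i,Z_i)$ are i.i.d., $Z_i\sim\gamma_m$, and $Z_i$ is independent of $X_i$ given $Y_i$. For every $\delta>0$ there is $C_\delta$ such that $\mathbb E|Y_i-\widehat D(Z_i)|\le\delta$ whenever $M\ge(C_\delta m)^{m/2}$.

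The true decoder is not identifiable, and $\widehat D$ need not resemble it. This causes no loss, because membership in $\mathcal H$ does not depend on how the latent space is parametrized.

### 3.2 Distribution matching error analysis

The following theorem is the main step.

**Theorem 3.2 (Transportation Beyond Degree $k$).** Fix either class $\mathcal H$, an integer $k\ge1$ and $\delta>0$. There is $\tau>0$, independent of the dimension, with the following property. Every $h\in\mathcal H$ has a *center* $\rho=(\rho_x)$, with $d\rho_x/d\gamma\le1/\tau$, such that
$$\ell(\rho,h')\le\frac{\omega}{\sqrt k}+\delta\qquad\text{for all }h'\in\mathcal H\text{ with }d_k(h,h')\le\tau.$$

The proof writes a Lipschitz critic, in a high-dimensional limit, as a function $F$ of independent Gaussian features. Feature $a$ is a polynomial of some degree $d_a$, and the Lipschitz constraint becomes $\sum_ad_a(\partial_aF)^2\le1$. Agreement in $d_k$ fixes the joint law of the features of degree below $k$. In all remaining features the critic is $k^{-1/2}$-Lipschitz.

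**Remark (Talagrand's inequality).** For $h\equiv1$ in the second class, the proof gives the center $\gamma$. Thus, if $\mathrm{KL}(\mu\|\gamma)\le\kappa$ and $\mu$ agrees with $\gamma$ to within $\tau$ on every set $\{U>0\}$ with $\deg U<k$, then
$$W_1(\mu,\gamma)\le\sqrt{2\kappa/k}+\delta$$
in every dimension. The case $k=1$ is the $W_1$ form of the inequality of Talagrand (1996).

For the lower bounds, the dependence is carried by random multilinear forms of degree $k$. These have order $m^k$ coefficients, and their gradients have length close to $\sqrt k$.

### 3.3 Benefits of unpaired data

Applying part (ii) of the main theorems with $k$, and part (i) with $k+1$, gives the following.

**Corollary 1 (Paired Sample Complexity).** Let $\omega/\sqrt{k+1}<\varepsilon<\omega/\sqrt k$, where $k\ge1$ for class labels and $k\ge2$ for high-dimensional predictors. Suppose $N\ge(Cm)^{m/2}$ for a sufficiently large constant $C$. As $m\to\infty$, the least $n$ for which the minimax risk is at most $\varepsilon$ is of exact order
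$$m^k=m^{\lfloor\omega^2/\varepsilon^2\rfloor}.$$

With two classes, for example, accuracies $0.6$, $0.5$ and $0.45$ require order $m$, $m^2$ and $m^3$ pairs. No such result is possible without unpaired data.

**Proposition 3.3 (Necessity of Unpaired Data).** For $R>0$, put $\theta_R=(1+e^{-2/R^2})/2<1$. Both minimax risks are at least $R\{1-(n+N)\theta_R^m\}$. For $\mathcal R^\kappa$ this holds even if one of the two marginals is known.

Taking $R=2\varepsilon$ shows that accuracy $\varepsilon$ requires $n+N\ge\theta_{2\varepsilon}^{-m}/2$. Exponentially many observations are unavoidable, but only polynomially many need to be paired.

## 4 Discussions

The results support the two-step design of LSDM: a decoder learned from unpaired data and then frozen attains the minimax risk, including its constant.

Several limitations remain. Our Gaussian latent model neither contains nor is contained in the bounded-support model of Chong and Feng. Theorem 3.2 is proved by compactness, so $\tau$ and $C$ are not explicit. We do not claim that the estimator is computationally efficient. The unpaired sample size is located only between $e^{cm}$ and $(Cm)^{m/2}$. Finally, the shape of the transition at $n\asymp m^k$ is open.

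## References

- Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- Chong, K. Y. and Feng, L. (2026). Semi-supervised generative learning via latent space distribution matching. arXiv:2603.04223.
- De, A. and Servedio, R. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*.
- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Ghorbani, B., Mei, S., Misiakiewicz, T. and Montanari, A. (2021). Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49.
- Heinrich, S. (1980). Ultraproducts in Banach space theory. *J. Reine Angew. Math.* 313.
- Herry, R., Malicet, D. and Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.
- Hu, L., Peale, C. and Reingold, O. (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
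- Kane, D. (2017). A structure theorem for poorly anticoncentrated polynomials of Gaussians and applications to the study of polynomial threshold functions. *Ann. Probab.* 45.
- Kim, J., Kim, Y.-H. and Park, C. (2026). Extension of coupling via the projection of optimal transport. arXiv:2603.27535.
- Ledoux, M. (2001). *The Concentration of Measure Phenomenon*. AMS.
- Liu, C., Jiao, Y. and Huang, J. (2026). Semi-supervised conditional generative learning through stochastic interpolation and sufficient representations. arXiv:2607.16725.
- Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge.
- Nualart, D. and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. *Stochastic Process. Appl.* 118.
- Nualart, D. and Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33.
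- Su, J., Gao, Y., Zhou, Y. and Huang, J. (2026). Semi-supervised conditional diffusion via label augmentation. arXiv:2607.16685.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Tolstikhin, I., Bousquet, O., Gelly, S. and Schölkopf, B. (2018). Wasserstein auto-encoders. *ICLR*.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

# Supplementary Material

## A Definitions

**The limit space.** Fix dimensions $m_1,m_2,\dots$ and a nonprincipal ultrafilter on $\mathbb N$. Limits in $i$ are taken along this ultrafilter. Consider all sequences $\xi=(\xi_i)$ of Borel functions on $(\mathbb R^{m_i},\gamma)$ whose laws are tight. By Prokhorov's theorem, the joint laws of any finitely many such sequences converge weakly. These limits are consistent. Kolmogorov's extension theorem therefore gives one probability space $\Omega$ carrying a variable $\xi^*$ for every tight sequence, with these limiting joint laws.

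Weak convergence gives three rules:

- The map $\xi\mapsto\xi^*$ commutes almost surely with continuous functions of finitely many sequences.
- If $(\xi_i)$ is uniformly integrable, then $\mathbb E\xi^*=\lim\mathbb E\xi_i$.
- If $(\xi_i)$ is uniformly bounded below, then $\mathbb E\xi^*\le\lim\mathbb E\xi_i$.

All sub-$\sigma$-fields are augmented by null sets.

**Primitive polynomials.** Let $\mathcal C_j$ consist of the limits of $L^2$-bounded sequences in the $j$th Wiener chaos. By Lemma C.2(ii), all mixed moments of such sequences converge. Hence the $\mathcal C_j$ are mutually orthogonal. Each is isometric to an ultraproduct of Hilbert spaces, which is complete (Heinrich, 1980), so it is closed in $L^2(\Omega)$.

For $P\in\mathcal C_r$ and $P'\in\mathcal C_{j-r}$ with $0<r<j$, the product $PP'$ lies in $\mathcal C_0\oplus\dots\oplus\mathcal C_j$. Let $\mathcal G_j$ be the subspace of $\mathcal C_j$ orthogonal to all such products. Its elements are called *primitive of degree $j$*. Finally, put
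$$\mathfrak A=\sigma(\mathcal C_1,\dots,\mathcal C_{k-1}).$$

## B Proofs of Main Results

### B.1 The constants $\omega_K$

Coordinate functions and Lemma C.1 give $\mathbb E\max_{x\le K}V_x\le\omega_K\le\sqrt{2\log K}$. This proves the asymptotic formula.

For $K=2$, we have $\mathbb E\max(F_1,F_2)=\mathbb E|G|$ with $G=(F_1-F_2)/2$. By Lemma C.1, $G$ has the law of $\varphi(V)$ for a centered, nondecreasing, 1-Lipschitz $\varphi$ on $\mathbb R$. The function $v-\varphi(v)$ is also centered and nondecreasing. Hence
$$\mathbb E|G|=2\sup_t\mathbb E[\varphi(V)1_{V>t}]\le2\sup_t\mathbb E[V1_{V>t}]=\sqrt{2/\pi}.$$
Equality holds for $F_1(v)=v$ and $F_2(v)=-v$. ∎

### B.2 Proof of Proposition 3.1

Condition on $\widehat D$. The list is i.i.d. from $\mathbb P_Y$, and the position of $Y_i$ is uniform and independent of the list. Given the list, this position and $Z_i$ therefore follow the chosen coupling, so $Z_i\sim\gamma$. The independence statements hold because each $Y_i$ is encoded with fresh randomness.

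Let $\Delta$ be the expected $W_1$ distance between $\gamma_m$ and an empirical measure of size $M$ drawn from it. Since $D$ is 1-Lipschitz, the same quantity for $\mathbb P_Y$ is at most $\Delta$. Fit $\widehat D$ to tolerance $\Delta$. Comparison with $D$ gives $\mathbb EW_1(\widehat D_\#\gamma,\mathbb P_Y)\le3\Delta$. The coupling cost is the distance from the empirical law of the list to $\widehat D_\#\gamma$. Thus $\mathbb E|Y_i-\widehat D(Z_i)|\le4\Delta$.

Partition $\mathbb R^m$ into a grid of cubes $S$ with side $a\le1$ and centers $c_S$. Testing against 1-Lipschitz functions that vanish at the origin gives
$$\Delta\le a\sqrt m+M^{-1/2}\sum_S|c_S|\,\gamma(S)^{1/2}\le a\sqrt m+M^{-1/2}(C_0/\sqrt a)^m,$$
where $C_0$ is absolute. The last step uses $|c|\le\prod_j(1+|c_j|)$ and factors the sum over coordinates. Take $a=\min(\delta,1)/(8\sqrt m)$. ∎

### B.3 Two lemmas on the limit space

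**Lemma B.1 (Gaussian Features).** Let $Q_1^*,\dots,Q_s^*$ be orthonormal primitive elements of degrees $d_1,\dots,d_s$. Then:

(a) $\langle\nabla Q_{a,i},\nabla Q_{b,i}\rangle\to d_a1_{a=b}$ in $L^2$;

(b) $(Q_1^*,\dots,Q_s^*)$ is a standard Gaussian vector.

Moreover, (c) $\sigma(\mathcal C_1,\dots,\mathcal C_j)=\sigma(\mathcal G_1,\dots,\mathcal G_j)$ for every $j$.

*Proof.* (a) Let $Q_i=I_j(T_i)$ have a primitive limit. For $0<r<j$, let $\|T_i\|_{(r)}$ be the operator norm of $T_i$ viewed as an $m_i^r\times m_i^{j-r}$ matrix. It equals $\langle T_i,A_i\otimes B_i\rangle$ for some symmetric tensors $A_i,B_i$ of norm at most one. By the product formula and primitivity,
$$j!\,\|T_i\|_{(r)}=\mathbb E[Q_i\,I_r(A_i)\,I_{j-r}(B_i)]\to0.$$

Now let $Q'_i=I_l(T'_i)$ be bounded in $L^2$, with $l\le j$. By Lemma C.2(iii), $\langle\nabla Q_i,\nabla Q_i'\rangle$ is a linear combination, with fixed coefficients, of
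$$I_{j+l-2r}(T_i\widetilde\otimes_rT_i'),\qquad1\le r\le l.$$
For $r<j$, we have $|T_i\widetilde\otimes_rT_i'|\le\|T_i\|_{(r)}|T'_i|\to0$. The only other possible term has $r=j=l$ and is constant. So the variance of $\langle\nabla Q_i,\nabla Q_i'\rangle$ tends to zero. Its mean is $j\,\mathbb E[Q_iQ_i']$ by integration by parts. This proves (a).

(b) Put $W_i=\sum_ac_aQ_{a,i}$. For a smooth bounded $\varphi$ with bounded derivative,
$$\mathbb E[Q_{a,i}\varphi(W_i)]=d_a^{-1}\mathbb E[\varphi'(W_i)\langle\nabla Q_{a,i},\nabla W_i\rangle]\to c_a\mathbb E\varphi'(W^*).$$
Hence $\mathbb E[W^*\varphi(W^*)]=|c|^2\mathbb E\varphi'(W^*)$. By Stein's characterization, $W^*\sim\mathcal N(0,|c|^2)$ for every $c$.

(c) Use induction on $j$. The orthogonal complement of $\mathcal G_j$ in $\mathcal C_j$ is the closed span of the $\mathcal C_j$-components of the products $PP'$. Each such component equals $PP'$ minus terms of lower degree. It is therefore measurable with respect to $\sigma(\mathcal C_1,\dots,\mathcal C_{j-1})$. ∎

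**Lemma B.2 (Residuals of Lipschitz Critics).** Let $f_{x,i}$, $x\le K$, be centered 1-Lipschitz functions on $\mathbb R^{m_i}$. Put $r_x=f_x^*-\mathbb E[f_x^*\mid\mathfrak A]$. Then
$$\mathbb E\max_{x\le K}r_x\le\omega_K/\sqrt k,\qquad\mathbb Ee^{\lambda r_x}\le e^{\lambda^2/(2k)}\quad(\lambda\in\mathbb R).$$

*Proof.* By Lemma C.2(i), the part of $f_{x,i}$ above degree $j$ has squared $L^2$ norm at most $1/j$. So $f_x^*$ lies in the closed span of the $\mathcal C_j$. By Lemma B.1(c), all the $f_x^*$ are measurable with respect to one countable orthonormal family $Q_1^*,Q_2^*,\dots$ of primitive elements. Fix $s$, write $Q=(Q_1,\dots,Q_s)$, and let $F_x(Q^*)=\mathbb E[f_x^*\mid Q^*]$.

For $\varphi\in C_c^\infty(\mathbb R^s;\mathbb R^s)$, define a vector field on $\mathbb R^{m_i}$ by
$$v_i=\sum_ad_a^{-1}\varphi_a(Q_i)\nabla Q_{a,i}.$$
Gaussian integration by parts and Lemma C.2(i) give
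$$\mathbb E\Big[f_{x,i}\sum_a\Big(\varphi_a(Q_i)Q_{a,i}-d_a^{-1}\sum_b\partial_b\varphi_a(Q_i)\langle\nabla Q_{a,i},\nabla Q_{b,i}\rangle\Big)\Big]=\mathbb E\langle\nabla f_{x,i},v_i\rangle\le\mathbb E|v_i|.$$
Passing to the limit with Lemma B.1(a) and (b), we obtain
$$\int F_x(t)\sum_a\big(t_a\varphi_a-\partial_a\varphi_a\big)\,d\gamma_s(t)\le\int\Big(\sum_a\varphi_a^2/d_a\Big)^{1/2}d\gamma_s.$$
Let $\psi$ be $\varphi$ times the Gaussian density. The inequality becomes
$$-\int F_x\operatorname{div}\psi\,dt\le\int\Big(\sum_a\psi_a^2/d_a\Big)^{1/2}dt$$
for every test field $\psi$. By $L^1$–$L^\infty$ duality, $F_x$ has a Lipschitz version with
$$\sum_ad_a(\partial_aF_x)^2\le1\quad\text{almost everywhere}.$$

Split $Q^*=(U,V)$ into the coordinates of degree below $k$ and the rest. Then $F_x(u,\cdot)$ is $k^{-1/2}$-Lipschitz for every $u$. By Lemma B.1, $U$ is $\mathfrak A$-measurable, while $V$ is standard Gaussian and independent of $\mathfrak A$. Conditionally on $\mathfrak A$, the variables
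$$F_x(Q^*)-\mathbb E[F_x(Q^*)\mid\mathfrak A]$$
are therefore centered $k^{-1/2}$-Lipschitz functions of $V$. They satisfy both claimed inequalities, by the definition of $\omega_K$ and Lemma C.1. As $s$ increases, they converge to $r_x$ in $L^2$ by martingale convergence. The first inequality passes to the limit directly, and the second by Fatou's lemma. ∎

### B.4 Proof of Theorem 3.2

**Integrability.** Suppose $g\ge0$, $\mathbb E[g\log_+g]\le B_0$, and $\mathbb Ee^{tf}\le e^{t^2/2}$ for all $t$. The inequality $gt\le g\log_+g+e^t$ and Cauchy–Schwarz give, for every event $A$ and $\lambda>0$,
$$\mathbb E[g|f|1_A]\le\lambda^{-1}\big\{B_0+e^{\lambda^2}\sqrt{2\mathbb P(A)}\big\}.\tag{1}$$
Choosing $\lambda$ large shows that these products are uniformly integrable. The condition on $g$ holds for the components of any $h\in\mathcal H$, with $B_0=0$ or $B_0=\kappa+1$. The condition on $f$ holds for centered 1-Lipschitz functions. Both conditions pass to limits and to conditional expectations.

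**Constructing the centers.** Suppose the theorem fails for some $\delta$. For each $i$, choose a dimension $m_i$ and an $h_i\in\mathcal H$ that has no center for $\tau=1/i$. Form the limit space and put $a_x=\mathbb E[h_x^*\mid\mathfrak A]$.

We claim that there are a finite vector $U^*$ of elements of $\mathcal C_0\oplus\dots\oplus\mathcal C_{k-1}$ and continuous functions $\beta_x$, bounded above and away from zero, such that
$$\Big|\mathbb E[a_xf^*]-\mathbb E[a_x]\,\frac{\mathbb E[\beta_x(U^*)f^*]}{\mathbb E\beta_x(U^*)}\Big|\le\frac{\delta}{2K}\tag{2}$$
for every sequence $f$ of centered 1-Lipschitz functions.

If $a_x$ is constant, take $\beta_x=1$. Otherwise, truncate $a_x$ at a high level. By (1), this changes $\mathbb E[a_xf^*]$ arbitrarily little, uniformly in $f$. The truncation is bounded and $\mathfrak A$-measurable, so it can be approximated in $L^2$ by functions $\beta_x(U^*)$ of the stated form. Since $\mathbb E(f^*)^2\le1$, this error is also uniform in $f$. The ratio $\mathbb Ea_x/\mathbb E\beta_x(U^*)$ is then arbitrarily close to one, which proves (2).

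Let $\rho_{x,i}$ be the probability measure proportional to $\beta_x(U_i)\gamma$. Its density is bounded uniformly in $i$. For all large $i$, since $\rho_i$ is not a center, there is $h_i'\in\mathcal H$ with
$$d_k(h_i,h_i')\le1/i,\qquad\ell(\rho_i,h_i')>\omega/\sqrt k+\delta.$$
Choose centered 1-Lipschitz critics $f_{x,i}$ that witness the second inequality. By uniform integrability,
$$\sum_x\Big\{\mathbb E[h_x'^*f_x^*]-\mathbb E[h_x'^*]\frac{\mathbb E[\beta_x(U^*)f_x^*]}{\mathbb E\beta_x(U^*)}\Big\}\ge\frac\omega{\sqrt k}+\delta.\tag{3}$$

**Identifying the low-degree part.** Let $(P_i)$ be any $L^2$-bounded sequence of polynomials of degree below $k$, and let $\psi\in C_c^1(\mathbb R)$. Writing $\psi(P_i)=\int\psi'(t)1_{P_i>t}\,dt$ gives
$$\big|\mathbb E[(h_{x,i}-h'_{x,i})\psi(P_i)]\big|\le\|\psi'\|_{L^1}/i.$$
So the finite signed measure with density $h_x^*-h_x'^*$ has image zero under every element of the vector space $\mathcal C_0\oplus\dots\oplus\mathcal C_{k-1}$. By the Cramér–Wold device, its image under every finite vector of such elements is zero. It therefore vanishes on $\mathfrak A$, and $\mathbb E[h_x'^*\mid\mathfrak A]=a_x$.

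**The contradiction.** It follows that $\mathbb Eh_x'^*=\mathbb Ea_x$ and $\mathbb E[a_xf_x^*]=\mathbb E\big[h_x'^*\,\mathbb E[f_x^*\mid\mathfrak A]\big]$. Combining (2) and (3),
$$\sum_x\mathbb E[h_x'^*r_x]\ge\omega/\sqrt k+\delta/2.$$
In the first class, $\sum_xh_x'^*=1$. By Lemma B.2, the left side is at most $\mathbb E\max_xr_x\le\omega_K/\sqrt k$.

In the second class, $\mathbb Eh'^*=1$ and $\mathbb E[h'^*\log h'^*]\le\kappa$. By Lemmas B.2 and C.4, the left side is at most
$$\inf_{\lambda>0}\Big(\frac\kappa\lambda+\frac\lambda{2k}\Big)=\sqrt{2\kappa/k}.$$
Both cases are contradictory. ∎

### B.5 Proof of the upper bounds in Theorems 2.1 and 2.2

Condition on the fitted decoders, and let $h$ be the law of an encoded pair. For class labels, $h\in\mathcal H$ by Proposition 3.1. For high-dimensional predictors, both codes are Gaussian and $Z_X,X,Y,Z_Y$ form a Markov chain. Hence
$$\int h\log h\,d\gamma_{2m}=\mathcal I(Z_X;Z_Y)\le\mathcal I(X;Y)\le\kappa,$$
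and again $h\in\mathcal H$.

Take $\tau$ from Theorem 3.2. Let $e_n$ be the $d_k$ distance from $h$ to the empirical law. Polynomials of degree below $k$ form a space of dimension at most $(2m+1)^{k-1}$. Lemma C.3 gives $\mathbb Ee_n\le C_1\sqrt{m^{k-1}/n}$, with $C_1$ depending only on $K$ and $k$.

Compute $\widetilde h$ to tolerance $\tau/3$. If $e_n\le\tau/3$, then $d_k(\widetilde h,h)\le\tau$, and so $\ell(\widehat\rho,h)\le\omega/\sqrt k+\delta$. In every case,
$$\ell(\widehat\rho,h)\le\sum_xW_1(h_x\gamma,w_x\gamma)+\max_xW_1(\gamma,\widehat\rho_x)\le\omega+1/\tau.$$
Here we used the definition of $\omega_K$ and Lemmas C.1 and C.4. By Markov's inequality, $\mathbb E\ell(\widehat\rho,h)\le\omega/\sqrt k+2\delta$ for $n=\lceil C_2m^{k-1}\rceil$, with $C_2$ independent of $m$. Any further pairs are discarded.

The fitted decoder is 1-Lipschitz, and so is the product of the two decoders in the second problem. By the triangle inequality and Proposition 3.1, the risk after decoding is at most $\omega/\sqrt k+4\delta$. The procedure uses at most $(n+1)M\le(Cm)^{m/2}$ unpaired samples of each encoded variable. Replace $\delta$ by $\delta/4$. ∎

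### B.6 Random multilinear features

Fix $s$ and $k$, and let $m\to\infty$. Choose $k$ disjoint coordinate blocks $z^1,\dots,z^k$, each of size $b=\lfloor m/k\rfloor$. Let $T=(T_1,\dots,T_s)$ consist of $k$-tensors with i.i.d. standard Gaussian entries. Define
$$Q_T(z)=b^{-k/2}\big(\langle T_a,z^1\otimes\dots\otimes z^k\rangle\big)_{a\le s}.$$
Its coordinates are independent centered Gaussian fields with covariance
$$\prod_{j\le k}\frac{\langle z^j,z'^j\rangle}{b}.\tag{4}$$

Let $Z\sim\gamma$ be independent of $T$. For each fixed $R$, we claim that
$$\sup_{|u|\le R}\|\nabla Q_T(Z+u)\|_{\rm op}\to\sqrt k\quad\text{in probability},\tag{5}$$
and that for every deterministic tuple of tensors $T'$,
$$\mathbb E\sup_{|u|\le R}|Q_{T'}(Z+u)|\le(1+R)^kb^{-k/2}|T'|.\tag{6}$$

To prove (5), condition on $Z$. The $j$th block of $\nabla Q_T(Z)$ is an $s\times b$ matrix of i.i.d. centered Gaussians with variance $(1+o_P(1))/b$. Summing over the blocks gives $\nabla Q_T(Z)\nabla Q_T(Z)^\top\to k\,\mathrm{Id}_s$.

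A union bound over $1/(2k)$-nets of the unit spheres shows that each $T_a$ has norm $O_P(\sqrt b)$ as a multilinear form. Expand $\nabla Q_T(Z+u)-\nabla Q_T(Z)$ multilinearly. Each term contains at most $k-2$ blocks of $Z$, so it is $O_P(b^{-k/2}\,b^{1/2}\,b^{(k-2)/2})=O_P(b^{-1/2})$, uniformly in $|u|\le R$. For $k=1$ there are no such terms. This proves (5).

To prove (6), expand $Q_{T'}(Z+u)$ in the same way. A term with $j$ blocks of $u$ is at most $b^{-k/2}R^j$ times the Frobenius norm of $T'$ contracted with the other blocks of $Z$. That norm has second moment $|T'|^2$. Summing the terms gives (6).

**Lemma B.3.** Let $H\ge0$ be bounded and continuous on $\mathbb R^s$, and let $F$ be bounded, centered and 1-Lipschitz. Suppose $0\le h_T\le B$ for a constant $B$, and $\mathbb E\int|h_T-H(Q_T)|\,d\gamma\to0$. Put $w_T=\int h_T\,d\gamma$. If a random probability measure $\widehat\rho$ satisfies $\mathcal I(T;\widehat\rho)=o(m^k)$, then
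$$\liminf_{m\to\infty}\mathbb E\,W_1(h_T\gamma,w_T\widehat\rho)\ge\frac{\mathbb E[H(V)F(V)]}{\sqrt k}.$$

*Proof.* Write $W=W_1(h_T\gamma,w_T\widehat\rho)$, $g_T=F(Q_T)/\sqrt k$ and $A=\|F\|_\infty$. Fix $R,\delta>0$, and let
$$S_T=\Big\{z:\sup_{|u|\le R+2A}\|\nabla Q_T(z+u)\|_{\rm op}\le(1+\delta)\sqrt k\Big\}.$$
By (5), $\mathbb E\gamma(S_T^c)\to0$.

On the $R$-neighborhood of $S_T$, the function $g_T$ is $(1+\delta)$-Lipschitz. For points within distance $2A$, integrate along the segment between them. For other points, use $|g_T|\le A$. By McShane's extension theorem and clipping, this restriction extends to a $(1+\delta)$-Lipschitz function $f$ on the whole space with $|f|\le A$.

Couple $Z\sim\gamma$ and $Z'\sim\widehat\rho$ optimally, by a rule depending only on $\widehat\rho$. Put $Z''=Z'$ if $|Z'-Z|\le R$, and $Z''=Z$ otherwise. Let $\Psi(T,\widehat\rho)$ be the mean of $g_T(Z'')$ under this coupling. By Markov's inequality, the triangle inequality and Lemma C.1,
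$$w_T\,\mathbb P(|Z'-Z|>R)\le w_TW_1(\gamma,\widehat\rho)/R\le(B+W)/R.$$
We have $f(Z')=g_T(Z'')$ whenever $Z\in S_T$ and $|Z'-Z|\le R$. Using $f$ as a critic therefore gives
$$\Big(1+\delta+\frac{2A}R\Big)W\ge\int g_Th_T\,d\gamma-B|\Psi(T,\widehat\rho)|-4AB\,\gamma(S_T^c)-\frac{2AB}R.\tag{7}$$
By (4), the expectation of the integral tends to $\mathbb E[H(V)F(V)]/\sqrt k$.

It remains to show that $\mathbb E|\Psi(T,\widehat\rho)|\to0$. Fix a deterministic $\rho$. For each $z$, $Q_T(z)$ has the law of $\sigma(z)V$, where $\sigma(z)=\prod_j(|z^j|/\sqrt b)$. Since $F$ is centered, $\bar\Psi(\rho)=\mathbb E_T\Psi(T,\rho)$ satisfies
$$|\bar\Psi(\rho)|\le\sqrt s\;\mathbb E\sup_{|u|\le R}|\sigma(Z+u)-1|\to0,$$
uniformly in $\rho$.

By (6), the map $T\mapsto\Psi(T,\rho)$ is $\Lambda$-Lipschitz with $\Lambda=(1+R)^kb^{-k/2}$. Lemma C.1 gives $\mathbb E_Te^{\lambda|\Psi-\bar\Psi|}\le2e^{\lambda^2\Lambda^2/2}$. As in Xu and Raginsky (2017), apply Lemma C.4 to the joint law of $(T,\widehat\rho)$ and the product of its marginals. Optimizing over $\lambda$ yields
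$$\mathbb E|\Psi(T,\widehat\rho)-\bar\Psi(\widehat\rho)|\le\Lambda\sqrt{2\{\mathcal I(T;\widehat\rho)+\log2\}}\to0.$$
Take expectations in (7). Let $m\to\infty$, and then $R\to\infty$ and $\delta\to0$. ∎

### B.7 Proof of the lower bounds in Theorems 2.1 and 2.2

If part (ii) failed for every $c$ and $m_0$, it would fail along a sequence with $m\to\infty$ and $n=o(m^k)$. It therefore suffices to show that the risk has lower limit at least $\omega/\sqrt k$ along every such sequence. We take identity decoders and bound the Bayes risk over $T$. The Gaussian marginals will not depend on $T$, so the unpaired data carry no information about it.

**Class labels.** Fix $\delta>0$. By truncating and recentering, choose bounded, centered, 1-Lipschitz $F_x$ on some $\mathbb R^s$ with $\mathbb E\max_xF_x(V)\ge\omega_K-\delta$. Let $H_x=e^{\lambda F_x}/\sum_{x'}e^{\lambda F_{x'}}$, with $\lambda$ so large that
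$$\sum_x\mathbb E[H_x(V)F_x(V)]\ge\omega_K-2\delta.$$
Draw $Y\sim\gamma_m$, and let $X=x$ with probability $H_x(Q_T(Y))$. The responses are independent of $T$, so $\mathcal I(T;\text{data})\le n\log K=o(m^k)$. Apply Lemma B.3 to each class and sum. The lower limit of the risk is at least $(\omega_K-2\delta)/\sqrt k$.

**High-dimensional predictors.** Work on $\mathbb R^{2m}$ with $z=(x,y)$ and $s=1$. Place the first block in $x$ and the other $k-1\ge1$ blocks in $y$.

Choose a continuous $H$, bounded above and away from zero, and a bounded, centered, 1-Lipschitz $F$, such that
$$\mathbb EH(V)=1,\qquad\mathbb E[H(V)\log H(V)]<\kappa,\qquad\mathbb E[H(V)F(V)]\ge\sqrt{2\kappa}-\delta.$$
To obtain them, clip and normalize $e^{tv-t^2/2}$ for $t$ slightly below $\sqrt{2\kappa}$, and clip $F(v)=v$ symmetrically.

We now correct $H(Q_T)$ so that its marginals are exactly Gaussian. Put $u=H(Q_T)-1$, and let $E_x,E_y$ denote Gaussian integration in one variable. Consider two Gaussian points that share $x$ and have independent $y$-components, or the reverse. By (4), the values of $Q_T$ at these points converge in law to two independent standard Gaussians. Hence $E_yu$ and $E_xu$ tend to zero in mean square.

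Choose $\eta_m\to0$ slowly enough. With probability tending to one over $T$, the sets
$$S_1=\{x:|E_yu|\le\eta_m\},\qquad S_2=\{y:|E_xu|\le\eta_m\}$$
both have measure at least $1-\eta_m$. On this event, let $\widetilde u=u1_{S_1\times S_2}$. Its partial integrals are uniformly $O(\eta_m)$. Define
$$h_T=1+\widetilde u-E_x\widetilde u-E_y\widetilde u+E_xE_y\widetilde u.$$
For large $m$, this is a positive, uniformly bounded density whose two marginals equal $\gamma_m$. It is within $O(\eta_m)$ of $H(Q_T)$ in $L^1(\gamma)$.

Applying (4) to two independent points shows that $\int(H\log H)(Q_T)\,d\gamma\to\mathbb E[H(V)\log H(V)]$ in probability. So $\int h_T\log h_T\,d\gamma\le\kappa$ with probability tending to one. On the exceptional events, set $h_T=1$.

Every $h_T\gamma$ is now an admissible joint law, and
$$\mathcal I(T;\text{data})\le n\,\mathbb E\,\mathrm{KL}(h_T\gamma\|\gamma)\le n\kappa=o(m^k).$$
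Lemma B.3 bounds the lower limit of the risk by $(\sqrt{2\kappa}-\delta)/\sqrt k$ from below. In both problems, let $\delta\to0$. ∎

### B.8 Proof of Proposition 3.3

Take $X$ constant. It suffices to bound the error in estimating $\mathbb P_Y$ from $n+N$ samples. For $\mathcal R^\kappa$ the two variables can be interchanged. Define
$$\Phi(z)=R\bigotimes_{j=1}^m\big(\cos(z_j/R),\sin(z_j/R)\big)\in\mathbb R^{2^m}.$$
Its partial derivatives are orthonormal, so it is 1-Lipschitz. Also $|\Phi|=R$, and $\mathbb E[\Phi(Z)\Phi(Z)^\top]$ has operator norm $R^2\theta_R^m$.

Let $D=O\Phi$, where $O$ is a uniformly random linear isometry into $\mathbb R^q$ and $q>2^m$. Reveal the latent variables $Z_i$ as well as the responses. Let $S$ be the span of the $\Phi(Z_i)$, and let $\Pi$ be the orthogonal projection onto $O(S^\perp)$. Since $\dim S\le n+N$,
$$\int|\Pi y|\,d\mathbb P_Y\ge R^{-1}\int|\Pi y|^2\,d\mathbb P_Y\ge R\{1-(n+N)\theta_R^m\}.$$

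Given the data, $O(S^\perp)$ is a uniformly random subspace of $(OS)^\perp$. For every fixed $y$, the conditional mean of $|\Pi y|$ is thus at most $\zeta|y|$, where $\zeta^2=2^m/(q-2^m)$.

Let $\widehat\nu$ be an estimator with finite Bayes risk $W$. Then $\mathbb E\int|y|\,d\widehat\nu\le R+W$. The critic $|\Pi y|$ gives
$$W\ge R\{1-(n+N)\theta_R^m\}-\zeta(R+W).$$
Rearrange and let $q\to\infty$. ∎

## C Supporting Results

**Lemma C.1** (Gaussian concentration and isoperimetry; Ledoux, 2001). Let $f$ be centered and $L$-Lipschitz on a standard Gaussian space. Then $\mathbb Ef^2\le L^2$ and $\mathbb Ee^{\lambda f}\le e^{\lambda^2L^2/2}$. Moreover, $f$ has the law of a nondecreasing $L$-Lipschitz function of one standard Gaussian variable. The variance bound implies $W_1\big(g\gamma,(\int g\,d\gamma)\gamma\big)\le\|g\|_{L^2(\gamma)}$ for $g\ge0$.

**Lemma C.2** (Nourdin and Peccati, 2012, Chapter 2). The space $L^2(\gamma_m)$ is the orthogonal sum of the Wiener chaoses. The $j$th consists of the multiple integrals $I_j(T)$ of symmetric $j$-tensors, with $\mathbb EI_j(T)^2=j!|T|^2$. The chaoses of order below $k$ span the polynomials of degree below $k$.

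(i) If $Q$ is in the $j$th chaos, then $\langle z,\nabla Q\rangle-\Delta Q=jQ$. If a Lipschitz $f$ has chaos components $f_j$, then $\mathbb E|\nabla f|^2=\sum_jj\,\mathbb Ef_j^2$.

(ii) For such $Q$ and $r\ge2$, $\|Q\|_{L^r}\le(r-1)^{j/2}\|Q\|_{L^2}$.

(iii) We have $\partial_aI_j(T)=jI_{j-1}(T(a,\cdot))$ and
$$I_j(T)I_l(T')=\sum_{r=0}^{\min(j,l)}r!\binom jr\binom lrI_{j+l-2r}(T\widetilde\otimes_rT'),$$
where $\widetilde\otimes_r$ contracts $r$ indices and symmetrizes the result.

**Lemma C.3** (Devroye and Lugosi, 2001, Chapters 3 and 4). If $U$ ranges over a $v$-dimensional vector space of functions, the sets $\{U>0\}$ have VC dimension at most $v$. Over any class of VC dimension at most $v$, the expected uniform deviation of an empirical measure of size $n$ is at most $C\sqrt{v/n}$, with $C$ absolute.

**Lemma C.4** (Donsker–Varadhan inequality). For probability measures $\mu,\nu$ and a function $f$ with $\int e^f\,d\nu<\infty$,
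$$\int f\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^f\,d\nu.$$
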